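# When Does It Pay to Underperform? Incentives in Measurement-based Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resource manager of Chasparis (arXiv:1712.06299) gives more resources to tasks whose measured utility is low. We ask whether a task that controls its own operation-level can profit by performing badly on purpose. Suppose that demands are fixed, utilities lie in $[1,c]$, and each task's best attainable utility is nondecreasing and concave in its share. In the limit of small step-size and noise, we determine the exact worst-case factor $R(c)$ by which a task's long-run average utility can exceed its fair utility. The factor equals $1$ if and only if $c\le(3+\sqrt5)/2$, and it grows like $2\sqrt{c/27}$. The upper bound allows all tasks to collude, and a single task approaches it in large systems. Under the same assumptions, a smooth convex reweighting of the measurements prevents manipulation for every $c$ exactly when it varies by at most a factor of two. Finally, a manager that averages the measurements before inverting them has the same fair allocation. For a small enough filter gain, it cannot be manipulated over any horizon.

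## 1 Introduction

A resource manager (RM) often has to divide a resource among tasks whose internal characteristics it does not know. Chasparis [3] proposed a scheme for this situation that needs only performance measurements. The RM moves each share towards a value proportional to the task's weighted inverse utility. Meanwhile, each task's operation-level is adjusted to maximize its utility at its current share. As noted in [3], the second adjustment can be left to the tasks.

A task left in charge of its operation-level may have a reason not to maximize. Poor performance now brings a larger share later, and that share can then be used at full efficiency. We ask whether this trade is profitable in the long run, and by how much.

For utilities that are nondecreasing and concave in the share, the answer depends on a normalization that [3] treats as technical, namely that utilities lie between $1$ and a constant $c$. No stationary deviation is profitable. However, the RM responds to the harmonic mean of a task's utility, whereas the task collects the arithmetic mean. With fixed demands and small step-size and noise, this discrepancy can be exploited in some system exactly when $c$ exceeds the square of the golden ratio.

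Section 2 reviews related work, and Section 3 states the problem. Section 4 derives properties of the resource dynamics under arbitrary behavior. Section 5 computes the gain from manipulation, Section 6 studies managers that remove it, and Section 7 concludes.

*Notation:*

- $\Delta(n)$ is the probability simplex in $\mathbb R^n$.
- $y_+\doteq\max\{y,0\}$, and $\operatorname{conv}$ denotes the convex hull.
- Inequalities between vectors are componentwise.

## 2 Related Work and Contributions

The analysis in [3] assumes that operation-levels follow the prescribed update or stay fixed, except for general bounds on the shares. For an earlier scheme, Chasparis, Maggio, Bini and Årzén [4, Section 4.4] observed that an application which stops updating its service level may obtain a larger share. They treated this as a problem of asynchrony. A larger share need not mean a larger utility, and to our knowledge the effect on utility has not been studied.

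Incentives have been studied for schedulers that rely on reports. Kavitha et al. [8] and Racic et al. [11] consider strategic or malicious mobiles in opportunistic scheduling. The closest quantitative work is by Fikioris, Agarwal and Tardos [6]. For dynamic max-min fairness with one resource, they place the worst-case gain from misreporting time-varying demands between $\sqrt2$ and $3/2$. In our problem all measurements are truthful, and the gain arises with constant demands. The manipulation resembles the destruction of endowments studied by Postlewaite [10], and we measure it by an incentive ratio in the sense of Chen, Deng and Zhang [5].

Two ideas come from control theory. Fast switching can outperform every steady state, as is well known in periodic control [7]. Long-run averages can be bounded through storage functions [12, 1]. The difficulty here is that the storage function must work for any number of other tasks, whatever they do.

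The contributions are the following. Items 1–3 concern fixed demands and the limit of small step-size and noise.

1. For nondecreasing concave utilities in $[1,c]$, we find the exact worst-case gain $R(c)$, with or without collusion (Theorem 5.1).
2. Without concavity, the exact worst-case gain is $(c+1)^2/(4c)$ (Proposition 5.1).
3. For nondecreasing concave utilities, we give a necessary condition for a smooth convex weight function to prevent manipulation. It is sufficient under an elasticity bound, and it yields a complete characterization when $c$ is unrestricted (Theorem 6.1).
4. For the same utilities, we give a manager with the same fair allocation under which efficient operation maximizes every task's cumulative utility. This holds for a small enough filter gain, at every horizon, under varying demands and bounded noise (Theorem 6.2).

## 3 Problem Formulation and Objective

### 3.1 Framework

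There are $n\ge2$ tasks with weights $\lambda_i\in(0,1]$. Task $i$ has an operation-level $s_i\in[0,1]$, a share $v_i\in[0,1]$, a demand $d_i$ and a continuous utility $u_i(s_i,v_i,d_i)$. Demands are fixed until Section 6.2. The best utility attainable with share $v$ is
$$U_i(v)\doteq\max_{s\in[0,1]}u_i(s,v,d_i),$$
which is continuous in $v$. A task operates *efficiently* if it chooses a maximizer.

**Assumption 3.1.** For some $c>1$ and every task $i$:

- (A1) $1\le u_i\le c$;
- (A2) $U_i$ is nondecreasing;
- (A3) $U_i$ is concave.

Condition (A1) is condition (U1) of [3], with a common non-strict upper bound. Conditions (A2) and (A3) are additional. They hold in the home energy example of [3], where $U_i$ is affine. We always assume (A1) and (A2), and we indicate where (A3) is used.

Write $u_i(k)\doteq u_i(s_i(k),v_i(k),d_i)$. The RM measures $\tilde u_i(k)=u_i(k)+\eta_i(k)$, where $|\eta_i(k)|\le\bar\eta\le1/2$, and updates
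$$v_i(k+1)=v_i(k)+\epsilon\Big[\lambda_i\phi(\tilde u_i(k))-v_i(k)\sum_j\lambda_j\phi(\tilde u_j(k))\Big].\tag{1}$$
The *weight function* $\phi:(0,\infty)\to(0,\infty)$ is continuously differentiable and nonincreasing. The manager of [3] is the case $\phi(u)=1/u$. We take $\epsilon n\phi(1/2)\le1$, so that (1) preserves $\Delta(n)$.

### 3.2 Fair and efficient allocation

Each map $v\mapsto v/(\lambda_i\phi(U_i(v)))$ is continuous, strictly increasing and zero at $0$. Hence there is a unique $v^*\in\Delta(n)$, with positive entries, such that
$$\lambda_i\phi(a_i)=C^*v_i^*,\qquad a_i\doteq U_i(v_i^*),\tag{2}$$
for some $C^*>0$ and all $i$. For $\phi(u)=1/u$, this is the fair and efficient allocation of [3]. We call $a_i$ the *fair utility* of task $i$.

### 3.3 Objective

A *play* consists of an initial allocation, an arbitrary sequence of operation-level profiles and an arbitrary admissible noise sequence. Plays include all realizations of randomized, history-dependent and coordinated strategies. Define
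$$J_i\doteq\lim_{\delta\downarrow0}\ \sup_{\text{plays with }\epsilon,\bar\eta\le\delta}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}u_i(k).$$
Efficient noise-free operation from $v^*$ shows that $J_i\ge a_i$. Our objective is to determine how large the *gain* $J_i/a_i$ can be. If $J_i=a_i$ for all $i$, then in this limit no coalition profits from deviating, even with side payments.

## 4 Properties of the Resource Dynamics

### 4.1 Continuous-time approximation

Let $\mathcal K_j(v)\doteq\operatorname{conv}\{(u,\phi(u)):1\le u\le U_j(v)\}$. A *relaxed trajectory* on $[0,T]$ is an absolutely continuous path $v(t)\in\Delta(n)$, together with measurable functions $(w_j,f_j)$, such that almost everywhere
$$(w_j,f_j)\in\mathcal K_j(v_j),\qquad C^*\dot v_j=\lambda_jf_j-v_j\sum_l\lambda_lf_l.$$
Here $w_j$ and $f_j$ represent local time averages of the utility and of its weight.

**Lemma 4.1 (Approximation).** *Suppose there are constants $B,H\ge0$ such that $\int_0^Tw_i\,dt\le BT+H$ for all $T$ and all relaxed trajectories. Then $J_i\le B$.*

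**Proof.** Suppose $J_i>B+\beta$ with $\beta>0$, and fix $T>H/\beta$. There are plays with $\epsilon_m,\bar\eta_m\to0$ whose upper long-run average exceeds $B+\beta$. Divide the $m$-th play into blocks of $\lceil T/(C^*\epsilon_m)\rceil$ steps, and choose a block whose average exceeds $B+\beta$.

Give each step duration $C^*\epsilon_m$. Interpolate $v$ linearly and $(u_j,\phi(u_j))$ by step functions. The allocations are uniformly Lipschitz and the step functions are uniformly bounded. Along a subsequence, the former converge uniformly and the latter converge weakly in $L^2[0,T]$, to some $(w_j,f_j)$. The noise changes $\phi(u_j)$ by $o(1)$ uniformly, so (1) passes to the limit.

For each $p\in\mathbb Q^2$, the support function $\sigma_j(p,v)\doteq\max_{1\le u\le U_j(v)}p\cdot(u,\phi(u))$ is continuous in $v$. Thus $p\cdot(w_j,f_j)\le\sigma_j(p,v_j)$ almost everywhere, which gives $(w_j,f_j)\in\mathcal K_j(v_j)$. The limit is a relaxed trajectory with $\int_0^Tw_i\,dt\ge(B+\beta)T>BT+H$, a contradiction. $\square$

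Along a relaxed trajectory, put
$$x_j\doteq\frac{v_j}{v_j^*},\qquad g_j\doteq\frac{f_j}{\phi(a_j)},\qquad C\doteq\sum_jv_j^*g_j,\qquad q\doteq\min_jx_j.$$
By (2),
$$\dot x_j=g_j-Cx_j,\qquad\sum_jv_j^*x_j=1,\qquad0\le q\le1.\tag{3}$$
Under (A3), concavity and $U_j(0)\ge1$ give
$$U_j(v_j)\le1+(a_j-1)\max\{1,x_j\}.\tag{4}$$

### 4.2 The worst-served task

A task feels the others only through $C$, which equals $1$ at the fair allocation. Accomplices can help it by making $C$ small. The next proposition shows that they can do so only while the worst-served task is catching up.

**Proposition 4.1 (Recovery).** *Almost everywhere along a relaxed trajectory,*
$$\dot q\ge1-Cq.\tag{5}$$
*Suppose also that (A3) holds and that $(u-1)\phi(u)$ is nondecreasing on $[1,c]$, as it is for $\phi(u)=1/u$. Then*
$$C\ge\max\Big\{\frac34,\frac1{2-q}\Big\},\tag{6}$$
$$1-Cq\ge4(C^{-1/2}-1)\quad\text{whenever }C\le1.\tag{7}$$

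**Proof.** If $x_j\le1$, then $U_j(v_j)\le a_j$, so $g_j\ge1$. Almost everywhere, $\dot q=\dot x_j$ for an index with $x_j=q\le1$. This proves (5).

Under the additional hypotheses, we claim that $g_j\ge1/x_j$ when $x_j>1$. If $a_j=1$, then (4) gives $U_j(v_j)=1$, so $g_j=1$. Otherwise,
$$g_j\ge\frac{\phi(U_j(v_j))}{\phi(a_j)}\ge\frac{a_j-1}{U_j(v_j)-1}\ge\frac1{x_j}.$$

Let $r=\sqrt{1-q}$ and $L(y)=2/(1+r)-y/(1+r)^2$. This decreasing line is tangent to $1/y$ and satisfies $L(q)=1$. Hence $g_j\ge L(x_j)$ for every $j$, and (3) gives
$$C\ge L(1)=\frac{1+2r}{(1+r)^2}\doteq C_0.$$
Since $1/C_0=1+r^2/(1+2r)\le\min\{4/3,\,2-q\}$, we obtain (6).

The function $C\mapsto1-Cq-4(C^{-1/2}-1)$ is increasing on $(0,1]$, so it suffices to check (7) at $C_0$. There,
$$4(C_0^{-1/2}-1)\le\frac{2r^2}{1+2r}\le\frac{2r^2}{1+r}=1-C_0q.\qquad\square$$

If all tasks operate efficiently, the argument for (5) also gives $\dot X\le1-CX$ for $X=\max_jx_j$. Since $C\ge\phi(c)/\phi(1)$, the gap $X-q$ decays exponentially. Thus $a_i$ is the limiting utility under efficient operation from any initial allocation.

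### 4.3 On–off operation

All our lower bounds use one strategy: idle until the share reaches a target, and work while it stays there.

**Proposition 4.2 (On–off strategy).** *Let $1<a<V\le c$ and $1<\xi<\phi(1)/\phi(a)$. For all large $n$, there is an $n$-task system with equal weights and $a_1=a$ that has the following property. While the other tasks operate efficiently, task 1 can obtain a long-run average utility that tends to*
$$1+(V-1)\frac{\phi(1)-\xi\phi(a)}{\phi(1)-\phi(V)}\tag{8}$$
*as first $\epsilon,\bar\eta\to0$ and then $n\to\infty$. If $\xi=(V-1)/(a-1)$, the systems satisfy (A3).*

**Proof.** Take $\lambda_j=1$ for all $j$ and $u_j\equiv1$ for $j\ge2$. Put
$$v_1^*=\frac{\phi(a)}{\phi(a)+(n-1)\phi(1)},\qquad\bar v=\xi v_1^*,\qquad\bar f=\frac{(n-1)\phi(1)\bar v}{1-\bar v}.$$
As $n\to\infty$, we have $\bar v\to0$ and $\bar f\to\xi\phi(a)$. Fix $n$ so large that $\bar v<1$ and $\phi(V)<\bar f<\phi(1)$.

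Let $U_1$ be piecewise linear through $(0,1)$, $(v_1^*,a)$, $(\bar v,V)$ and $(1,V)$, and let $u_1=1+s_1(U_1(v_1)-1)$. The fair share of task 1 is then $v_1^*$. The function $U_1$ is concave when $\xi=(V-1)/(a-1)$.

Task 1 chooses $s_1=0$ if $v_1<\bar v$ and $s_1=1$ otherwise, so $u_1(k)\in\{1,V\}$. Its share changes by
$$\epsilon\big[(1-v_1)\phi(u_1)-(n-1)\phi(1)v_1+O(\bar\eta)\big].$$
For small $\bar\eta$, the bracket is uniformly positive on $v_1<\bar v$ and uniformly negative on $v_1\ge\bar v$. Hence eventually $|v_1-\bar v|=O(\epsilon)$, and the bracket equals $(1-\bar v)(\phi(u_1)-\bar f)+O(\epsilon+\bar\eta)$.

The increments telescope, so the time average of $\phi(u_1)$ is eventually $\bar f+O(\epsilon+\bar\eta)$. The fraction of steps with $u_1=V$ is therefore $(\phi(1)-\bar f)/(\phi(1)-\phi(V))+O(\epsilon+\bar\eta)$. This gives (8). $\square$

For $\phi(u)=1/u$, the value (8) is $V+1-V\xi/a$. For example, take $a=6$, $V=10$ and $\xi=9/5$. The task idles for $2/9$ of the time, holds $9/5$ of its fair share, and raises its average utility from $6$ to $8$.

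## 5 The Gain from Manipulation

Throughout this section $\phi(u)=1/u$. Fix a task $i$ and write $a,x,g,w$ for $a_i,x_i,g_i,w_i$. For $1\le u\le V$ we have $u+V/u\le V+1$. This inequality passes to convex combinations, so
$$w\le V+1-Vg/a\qquad\text{whenever }V\ge U_i(v_i).\tag{9}$$

### 5.1 Nondecreasing utilities

**Proposition 5.1 (Gain without concavity).** *Assume (A1) and (A2).*

1. *In a noise-free play with constant shares and operation-levels, $u_i\le a_i$ for every $i$.*
2. *The supremum of $J_i/a_i$ over all systems is $(c+1)^2/(4c)$.*

**Proof.** A stationary play is a constant relaxed trajectory, so (5) gives $C\ge1$. If $x\le1$, then $u_i\le a$ by (A2). If $x>1$, then $a/u_i=g=Cx>1$. This proves the first claim.

By (3) and (5), $\dot x-\dot q\le g-1-C(x-q)\le g-1$. Thus $\int_0^Tg\,dt\ge T-1/v_i^*$. Inequality (9) with $V=c$ and Lemma 4.1 now give
$$J_i\le c+1-\frac ca\le\frac{(c+1)^2}{4c}\,a,$$
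where the last step is the arithmetic–geometric mean inequality. For sharpness, apply Proposition 4.2 with $V=c$, $a=2c/(c+1)$ and $\xi\downarrow1$. $\square$

This is the constant in Kantorovich's classical inequality between arithmetic and harmonic means. The systems that approach it have utilities that rise steeply just above the fair share, which concavity excludes.

### 5.2 Concave utilities

Define
$$R(c)\doteq\sup_{1<\alpha\le V\le c}\ \frac1\alpha\Big[V+1-\frac{V(V-1)}{\alpha(\alpha-1)}\Big]=1+\sup_{1<\alpha\le V\le c}\frac{(V-\alpha)\big((\alpha-1)^2-V\big)}{\alpha^2(\alpha-1)}.\tag{10}$$
The following lemma bounds what a task can earn while $C<1$, in a form that matches (7).

**Lemma 5.1.** *Let $1<a\le c$, and put $B=aR(c)$, $b=B-1$, $Q=a(a-1)$ and $M(y)=y(y-1)/Q$. Suppose $Q>b$, and let $\kappa=b^2/(Q-b)$. Then $\kappa\ge1$, and for all $V\in[B,c]$ and $C\in[3/4,1]$,*
$$V+1-CM(V)\le B+4\kappa(C^{-1/2}-1).$$

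**Proof.** Since $B\ge a$, we have $b(b+1)\ge Q$, which says that $\kappa\ge1$. Also $\kappa Q=b(b+\kappa)$. By (10),
$$y+1-M(y)\le B\qquad(a\le y\le c).\tag{11}$$
Put $\tau=C^{-1/2}\ge1$. If $M(V)\le2\kappa$, the claim follows from (11) and $1-C\le2(\tau-1)$.

Suppose $M(V)>2\kappa$. We first show that $4\kappa\ge B$. Since $M(B)=b(b+1)/Q\le\kappa$, some $y\in(B,V)$ has $M(y)=2\kappa$. By (11), $y\le b+2\kappa$. Hence
$$2b(b+\kappa)=y(y-1)\le(b+2\kappa)(b+2\kappa-1),$$
which rearranges to $b(b+1)\le2\kappa(b+2\kappa-1)$. If $4\kappa<b+1$, then $2\kappa<(b+1)/2$ and $0<b+2\kappa-1<2b$, a contradiction.

It now suffices to prove that $V+1-CM(V)\le\tau B$. If $\tau a>V$, this holds because $CM(V)>3\kappa/2>1$ and $V<\tau B$. If $\tau a\le V$, use $\tau a(\tau a-1)\ge\tau^2Q$ and apply (10) with $\alpha=\tau a$:
$$V+1-CM(V)\le V+1-\frac{V(V-1)}{\tau a(\tau a-1)}\le\tau aR(c)=\tau B.\qquad\square$$

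**Theorem 5.1 (Exact gain).** *Let $\phi(u)=1/u$ and assume (A1)–(A3).*

1. *In every system, $J_i\le R(c)\,a_i$ for every task $i$.*
2. *No smaller constant is valid for all systems, even if the weights are equal and only task $i$ deviates.*
3. *$R(c)=1$ if and only if $c\le(3+\sqrt5)/2$. As $c\to\infty$, $R(c)=2\sqrt{c/27}+O(1)$.*

**Proof.** *Part 1.* Let $B,b,Q,M$ be as in Lemma 5.1. If $a=1$, then $U_i\equiv1$ by (4). If $B\ge c$, there is nothing to prove. So assume $1<a\le B<c$, and set
$$\kappa=\begin{cases}b^2/(Q-b),&Q>b,\\ cb/Q,&Q\le b,\end{cases}\qquad A=\frac{\kappa Q}b,\qquad x_0=\frac b{a-1}\ge1.$$
In the first case $A=b+\kappa$ with $\kappa\ge1$. In the second, $A=c\le\kappa$. In both cases,
$$A\ge B,\qquad A+1-\kappa\le B,\qquad Ax_0/a=\kappa.\tag{12}$$

Let
$$V(x)=\max\big\{A,\ \min\{c,\,1+(a-1)x\}\big\}.$$
By (4), $U_i(v_i)\le V(x)$. For $x\le x_0$ we also have $U_i(v_i)\le B$ and $V(x)=A$. Define the storage function
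$$S=P_+,\qquad P=\frac1a\int_{x_0}^xV(y)\,dy+\kappa(1-q).$$
The first term of $P$ values the share that task $i$ holds. The second accounts for the help that the other tasks can still provide. Along relaxed trajectories, $S$ is absolutely continuous, nonnegative and uniformly bounded. By Lemma 4.1, it suffices to show that
$$w+\dot S\le B\quad\text{almost everywhere}.\tag{13}$$

On the set $\{P\le0\}$ we have $x\le x_0$, so $w\le B$. Also $\dot S=0$ almost everywhere on this set, so (13) holds there.

On $\{P>0\}$, write $V=V(x)$. By (3), (5) and (9),
$$\begin{aligned}w+\dot S&\le V+1-\frac{Vg}a+\frac Va(g-Cx)-\kappa(1-Cq)\\&=V+1-\kappa-C\Big(\frac{Vx}a-\kappa q\Big).\end{aligned}\tag{14}$$

Suppose first that $V=A$. The quantity $Ax/a-\kappa q$ equals $P>0$ when $x\le x_0$, and it is at least $\kappa(1-q)\ge0$ when $x>x_0$. So (14) is at most $A+1-\kappa\le B$.

Suppose next that $V>A$. Then $B<V\le c$ and $A<c$, so $Q>b$. Also $x\ge(V-1)/(a-1)$, which gives
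$$Vx/a\ge M(V)\ge Ab/Q=\kappa.$$
There are two cases.

- If $C\ge1$, then $C(Vx/a-\kappa q)\ge M(V)-\kappa$. So (14) is at most $V+1-M(V)\le B$, by (11).
- If $C<1$, then $C\ge3/4$ by (6). Lemma 5.1 and (7) bound (14) by
$$V+1-CM(V)-\kappa(1-Cq)\le B+\kappa\big[4(C^{-1/2}-1)-(1-Cq)\big]\le B.$$

This proves (13).

*Part 2.* Since $J_i\ge a_i$, we may assume $R(c)>1$. Every pair $(\alpha,V)$ whose value in (10) exceeds $1$ satisfies $\alpha<V<(\alpha-1)^2$. Thus $\xi=(V-1)/(\alpha-1)$ lies in $(1,\alpha)$. Proposition 4.2 with $a=\alpha$ gives systems whose gain approaches that value.

*Part 3.* By (10), $R(c)>1$ exactly when some $\alpha\in(1,c)$ satisfies $\alpha<(\alpha-1)^2$. This is equivalent to $c>(3+\sqrt5)/2$.

For the growth rate, put $m=V-1$ and $z=m/\alpha$. Each term of the first supremum in (10) is at most $2+z-z^3/m\le2+2\sqrt{m/27}$. For $c\ge3$, the choice $V=c$, $\alpha=\sqrt{3c}$ gives $2\sqrt{c/27}+O(1)$. $\square$

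### 5.3 Discussion

For $c\le(3+\sqrt5)/2\approx2.618$, efficient operation gives every task, simultaneously, the best limiting average that any joint behavior could give it. Above the threshold, collusion adds nothing to the worst-case gain of a single task.

The proof uses the upper bound $c$ only for task $i$. A task whose own utility range is below the threshold therefore cannot gain, however wide the ranges of the others.

## 6 Managers that Prevent Manipulation

### 6.1 Changing the weight function

Call $\phi$ *immune on $[1,c]$* if $J_i=a_i$ for every task in every system satisfying (A1)–(A3). Consider the condition
$$\phi(1)+(u-1)\phi'(u)\le2\phi(u)\qquad(1\le u\le c).\tag{15}$$
Equivalently, $(\phi(u)-\phi(1)/2)/(u-1)^2$ is nonincreasing on $(1,c]$. For $\phi(u)=1/u$, condition (15) reads $u^2-3u+1\le0$.

**Theorem 6.1 (Immune weights).** *Let the weight function $\phi$ be convex.*

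1. *If $\phi$ is immune on $[1,c]$, then (15) holds.*
2. *If (15) holds and $(u-1)\phi(u)$ is nondecreasing on $[1,c]$, then $\phi$ is immune on $[1,c]$.*
3. *$\phi$ is immune on $[1,c]$ for every $c$ if and only if $\phi(u)\ge\phi(1)/2$ for all $u\ge1$.*

**Proof.** *Part 1.* If (15) fails, it fails at some $a\in(1,c)$, and then $\phi(1)>2\phi(a)$. Substitute $V=1+(a-1)\xi$ in (8). At $\xi=1$, the resulting function of $\xi$ has value $a$ and derivative
$$(a-1)\,\frac{\phi(1)+(a-1)\phi'(a)-2\phi(a)}{\phi(1)-\phi(a)}>0.$$
Proposition 4.2, with $\xi$ slightly above $1$, gives a profitable deviation.

*Part 2.* Fix a task $i$ and drop its index as before. By (4), we may assume $a>1$. Let $G=\phi(1)/\phi(a)$, so that $g\le G$. By (3) and (5), $\frac d{dt}(x-Gq)\le-C(x-Gq)$. With (6), this yields
$$x(t)\le G+\omega(t),\qquad\omega(t)\doteq e^{-3t/4}/v_i^*.\tag{16}$$
If $G=1$, then $w\le a+(a-1)\omega$ by (4), and Lemma 4.1 applies. So assume $G>1$.

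For $u\in[1,c]$, put $z=(u-1)/(a-1)$ and
$$E(z)=\frac{\phi(u)}{\phi(a)}-1+(G-1)(z-1).$$
Also let $h(y)=\min\{(y-1)_+,\,y/2\}$ for $y\ge0$. We claim that $E(z)\le h(z)$ whenever $z\le G$.

- If $z\le1$, this follows from convexity and $E(0)=E(1)=0$.
- If $1\le z\le G\le2$, then $E(z)\le(G-1)(z-1)\le z-1=h(z)$.
- If $z\ge1$ and $G>2$, then (15) gives $\phi(u)/\phi(a)\le G/2-(G/2-1)z^2$. Hence $E(z)\le(z-1)-(G/2-1)(z-1)^2$. This is at most $z-1$, and it is at most $z/2$ when $2\le z\le G$.

By (4) and (16), every $u\in[1,U_i(v_i)]$ has $z\le\max\{1,x\}\le G+\omega$. Since $E'\le G-1$ and $h$ is nondecreasing with $h(1)=0$, the claim gives $E(z)\le h(x)+(G-1)\omega$. Taking convex combinations,
$$g-1+\frac{G-1}{a-1}(w-a)\le h(x)+(G-1)\omega.$$

The expression $(x-q)/(2-q)$ is monotone in $q\in[0,1]$, with endpoint values $x/2$ and $x-1$. Together with $x\ge q$ and (6), this shows that $h(x)\le C(x-q)$. Since $\frac d{dt}(x-q)\le g-1-C(x-q)$, we conclude that
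$$\frac{G-1}{a-1}(w-a)+\frac d{dt}(x-q)\le(G-1)\omega.$$
The right side is integrable on $[0,\infty)$ and $x-q$ is bounded. Lemma 4.1 gives $J_i\le a$.

*Part 3.* Suppose $\phi$ is immune for every $c$. By Part 1, $(\phi(u)-\phi(1)/2)/(u-1)^2$ is nonincreasing on $(1,\infty)$. If it were negative somewhere, $\phi$ would eventually be negative, which is impossible.

Conversely, suppose $\phi\ge\phi(1)/2$ on $[1,\infty)$. Then (15) holds because $\phi'\le0$. By convexity, $\phi(u)+(u-1)\phi'(u)\ge2\phi(u)-\phi(1)\ge0$, so Part 2 applies. $\square$

Thus a convex rule of the form (1) that is safe for all utility ranges can do little for a struggling task. Between two tasks of equal weight $\lambda_i$, its fair shares differ by at most a factor of two.

### 6.2 Averaging before inverting

Recursion (1) inverts each measurement and then averages. Reversing the order removes the limitation above. Consider the manager
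$$\rho_i(k+1)=(1-\gamma)\rho_i(k)+\gamma\tilde u_i(k),\qquad v_i(k)=\pi_i(\rho(k)),\qquad\pi_i(\rho)\doteq\frac{\lambda_i/\rho_i}{\sum_j\lambda_j/\rho_j},\tag{17}$$
with $\rho_i(0)\ge1-\bar\eta$. A filter of this kind appears in [3], where it serves the operation-level update. Weighting by an inverse average is familiar from proportional-fair scheduling, which Kushner and Whiting [9] analyzed through order preservation. We use order preservation to obtain an incentive guarantee.

**Theorem 6.2 (No gain over any horizon).** *Let the demands vary, with (A1)–(A3) holding at every step, and let $0<\gamma\le(1-\bar\eta)/(c-\bar\eta)$. Fix $\rho(0)$ and the demand and noise sequences. Let $\rho^\circ,u^\circ$ denote the evolution under (17) when all tasks operate efficiently.*

1. *For any operation-levels, every task $i$ and every $K$,*
$$\sum_{k<K}u_i(k)\le\sum_{k<K}u_i^\circ(k).$$
2. *Suppose the demands are fixed, and let $v^*$ and $\mathbf a=(a_1,\dots,a_n)$ be given by (2) with $\phi(u)=1/u$. Then $\pi(\mathbf a)=v^*$, and $D(k)\doteq\max_i|\rho_i^\circ(k)/a_i-1|$ satisfies*
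$$D(k)\le(1-\gamma)^kD(0)+\bar\eta.$$

**Proof.** In every play, $\rho_i(k)\ge1-\bar\eta$. Let $U_{i,k}$ be the best attainable utility at step $k$, and define the map $\mathcal T_k$ by
$$\mathcal T_{k,i}(\rho)=(1-\gamma)\rho_i+\gamma U_{i,k}(\pi_i(\rho)).$$
Suppose $0<\rho\le\rho'$ and $\rho'_i\ge1-\bar\eta$ for all $i$. With $\theta=\rho_i/\rho_i'$, we have $\pi_i(\rho')\ge\theta\pi_i(\rho)$. By (A1)–(A3),
$$U_{i,k}(\pi_i(\rho'))\ge\theta U_{i,k}(\pi_i(\rho))+1-\theta\ge U_{i,k}(\pi_i(\rho))-(1-\theta)(c-1).$$
The bound on $\gamma$ therefore gives
$$\mathcal T_{k,i}(\rho')-\mathcal T_{k,i}(\rho)\ge(\rho_i'-\rho_i)\Big[1-\gamma-\frac{\gamma(c-1)}{\rho_i'}\Big]\ge0.\tag{18}$$

Every play satisfies $\rho(k+1)\le\mathcal T_k(\rho(k))+\gamma\eta(k)$, with equality under efficient operation. By (18) and induction, $\rho(k)\le\rho^\circ(k)$ for all $k$. Part 1 follows from the identity
$$\sum_{k<K}u_i(k)=\sum_{k<K}\big(\rho_i(k)-\eta_i(k)\big)+\frac{\rho_i(K)-\rho_i(0)}\gamma.$$

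For fixed demands, (2) gives $\pi(\theta\mathbf a)=v^*$ for every $\theta>0$. Hence $\mathcal T_k(\theta\mathbf a)=((1-\gamma)\theta+\gamma)\mathbf a$. Let $\theta_-$ and $\theta_+$ be the smallest and largest of the ratios $\rho_i^\circ(k)/a_i$. Apply (18) to $\theta_-\mathbf a\le\rho^\circ(k)\le\theta_+\mathbf a$ and use $a_i\ge1$. This gives $D(k+1)\le(1-\gamma)D(k)+\gamma\bar\eta$, and Part 2 follows. $\square$

## 7 Conclusions and Future Work

For nondecreasing concave utilities and fixed demands, we determined the worst-case long-run gain from deliberate underperformance in the scheme of [3], in the limit of small step-size and noise. No gain is possible precisely when the utility range is at most $(3+\sqrt5)/2$. Convex reweighting protects all ranges only by limiting redistribution to a factor of two. Averaging before inverting, with a small enough gain, protects any given range and preserves the fair allocation.

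Three questions remain open. We have not determined the exact gain for a fixed number of tasks, or the gain under (1) when demands vary. Nor have we described the equilibria above the threshold, where several tasks may idle in competition. The relaxed trajectories of Section 4.1, which form a differential inclusion in the sense of [2], offer a setting for all three.
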